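# Gradient tracking with adaptive snapshot sampling: the optimal rate on directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zan and Chen gave an $O(1/k)$ rate for GMS-GT-VR, a gradient tracking method whose snapshots are refreshed by a data-driven sampler. Their theorem requires a rapidly mixing network and full gradients at more than 79% of the agents in every iteration. We remove both restrictions and determine the optimal dependence of the rate on the network. Let $W$ be a doubly stochastic mixing matrix, let $\sigma$ be the smallest nonzero singular value of $I-W$, and suppose that the numerical range of $I-W$ lies in a sector of half-angle $\theta\le\pi/2$. A modified algorithm reaches squared gradient norm $\epsilon$ in $O(\sigma^{-\pi/(2\pi-2\theta)}L\Delta/\epsilon)$ communication rounds, after a start-up phase independent of $\epsilon$. A lower bound for zero-respecting methods matches this up to a universal constant for every $\theta$. With $M\ge n^2$ samples on $n$ agents, the algorithm uses $O(M+\sqrt M L\Delta/\epsilon)$ gradient evaluations, and its snapshot choices may depend on the entire history. We also find the sharp network dependence of the step size of the unmodified algorithm.

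**Keywords:** distributed nonconvex optimization; gradient tracking; variance reduction; adaptive sampling; directed networks

**Mathematics Subject Classification:** 90C15, 90C26, 68W15

## 1. Introduction

Large learning problems are often solved by agents that keep their own data and exchange vectors with their neighbors. Gradient tracking corrects for differences between the local datasets, while variance reduction makes sampled gradients nearly as useful as full ones.

Several nonconvex methods combine these techniques. Sun, Lu, and Hong proposed D-GET [1]. Xin, Khan, and Kar developed GT-SARAH [2] and GT-SAGA [3], whose bounds contain the factor $(1-\rho)^{-2}$, where $\rho$ is the consensus rate. Jiang, Zeng, Sun, and Chen introduced GT-VR, in which agents refresh their snapshots by Bernoulli trials [4]. Zan and Chen replaced these trials by gradient-based Markov subsampling (GMS) of $q$ agents [5]. Their main theorem gives $O(1/k)$ bounds on the stationarity, consensus, and tracking errors. It assumes $\rho^2<1/3$ and a condition that forces $q\bar\pi>0.79$, where $\bar\pi\le1/n$ is the smallest stationary probability of the sampler.

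For symmetric weights, much more is known. Scaman et al. used Chebyshev acceleration to obtain a square-root dependence on the spectral gap [6]. The same dependence holds for DESTRESS [7] and DEAREST [8]. The latter matches the communication lower bound of Lu and De Sa [9]. Its gradient complexity has the order that Peng, Tang, and Jia recently proved optimal for individually smooth components [10]. However, DEAREST refreshes all agents by one shared coin that is independent of the data.

Chebyshev acceleration does not apply to general nonsymmetric weights. The best bounds known to us for mixing-based methods then use repeated mixing and are linear in $(1-\rho)^{-1}$. Examples are the results of Metelev et al. for time-varying networks [11] and of Liang, Huang, Xin, and Yuan for digraphs [12]. We show how much acceleration survives a given amount of asymmetry, and we obtain it under adaptive sampling.

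The paper makes three contributions.

1. *A faster rate under weaker assumptions.* Theorem 1 gives the three $O(1/k)$ bounds, with explicit constants, on every strongly connected doubly stochastic network. It allows any selection rule with bounded expected waiting times. The resulting network factor is $\sigma^{-\pi/(2\pi-2\theta)}$, where $\sigma\ge1-\rho$. It recovers the factor of DEAREST at $\theta=0$ and improves the exponent of repeated mixing for every $\theta<\pi/2$. On the directed ring it is of order $n$, compared with $n^2$ for repeated mixing and $n^4$ in [2, 3].
2. *A matching lower bound.* Theorem 2 shows that this factor is optimal for every $\theta$. Thus each exponent in $[1/2,1]$ is the exact one for some class of networks.
3. *Sharp step sizes for GMS-GT-VR itself.* Theorem 3 extends the theorem of [5] to all $\rho<1$. The admissible step size scales as $(1-\rho)^2$, $(1-\rho)^{3/2}$, or $1-\rho$, according to the type of weights, and each exponent is sharp.

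Several ingredients come from earlier work. The gradient estimator is a hybrid estimator in the sense of Tran-Dinh et al. [13]; related ones appear in [14, 15]. The gap $\sigma$ is that of Chatterjee [16]. The angle-dependent exponent occurs in Szegő's Markov inequality for domains with corners [17], and numerical ranges are a standard tool for polynomial iterations [18]. Our polynomial truncates a Mittag-Leffler function, estimated as in the theory of fractional evolution equations [19]. The hard network uses the shifted Grünwald weights [20]. The hard objective is the chain of Carmon et al. [21], divided between two groups of agents as in [6, 9].

Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

We consider $n\ge2$ agents that solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x),\qquad M=\sum_{i=1}^n m_i. \tag{2.1}
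$$

The network has a nonnegative doubly stochastic matrix $W=(w_{ij})$. Agent $i$ receives from agent $j\ne i$ exactly when $w_{ij}>0$. One multiplication by $W$ takes one communication round.

### 2.1. Notation and preliminaries

Let $J=\mathbf 1\mathbf 1^\top/n$, $\Pi=I-J$, and $\rho=\|W-J\|$, where matrix norms are spectral norms. A bold letter such as $\mathbf x=(x_1,\dots,x_n)$ denotes a stacked vector, on which $n\times n$ matrices act blockwise. Its mean is $\bar x$, and $\|\mathbf x\|_n^2=\frac1n\sum_i\|x_i\|^2$.

**Definition 1** (Singular gap). *The singular gap of $W$ is*
$$\sigma(W)=\min\{\|(I-W)u\|:\ u\perp\mathbf 1,\ \|u\|=1\}.$$

**Definition 2** (Sector angle). *The sector angle $\theta(W)$ is the smallest $\theta\ge0$ such that, for every $u\in\mathbb C^n$, the number $u^*(I-W)u$ is zero or has argument in $[-\theta,\theta]$.*

We always have $\sigma(W)\ge1-\rho$. Since $\|W\|\le1$, we also have $\theta(W)\le\pi/2$, so the angle excludes no network. It is zero exactly when $W$ is symmetric.

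For $0<\sigma\le1$ and $0\le\theta\le\pi/2$, let $\mathcal N(\sigma,\theta)$ be the class of mixing matrices with $\sigma(W)\ge\sigma$ and $\theta(W)\le\theta$. Put

$$
\alpha=2-\frac{2\theta}{\pi}\in[1,2],\qquad \kappa=\sigma^{-1/\alpha}=\sigma^{-\pi/(2\pi-2\theta)}. \tag{2.2}
$$

### 2.2. The GMS-GT-VR algorithm

In GMS-GT-VR, agent $i$ stores an iterate $x_i$, a tracker $y_i$, and a snapshot $\tau_i$. Selected agents move the snapshot to the current iterate and compute a full local gradient. Each agent then draws one index $j$ and estimates its gradient by $\nabla f_{i,j}(x_i)-\nabla f_{i,j}(\tau_i)+\nabla f_i(\tau_i)$.

The following scheme contains this method as the case $V=W$, $a_i=b_i=1$, $R_0=0$. We follow [4] in initializing with local gradients. Unselected agents keep their old snapshots, as in [4] and in the proof of [5].

**Algorithm 1.** The inputs are a matrix $V$, a step size $\eta$, weights $a_i\in(0,1]$, mean batch sizes $b_i>0$, and an integer $R_0\ge0$.

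Set $x_i^0=\tau_i^0=x^0$, $v_i^0=\nabla f_i(x^0)$, and $\mathbf y^0=V^{R_0}\mathbf v^0$. For $k=1,2,\dots$:

1. Set $\mathbf x^k=V(\mathbf x^{k-1}-\eta\mathbf y^{k-1})$.
2. Obtain $\xi^k\in\{0,1\}^n$ from the selection rule. Set $\tau_i^k=x_i^k$ if $\xi_i^k=1$, and $\tau_i^k=\tau_i^{k-1}$ otherwise.
3. Agent $i$ draws $\lceil b_i\rceil$ independent uniform indices from $\{1,\dots,m_i\}$. It keeps each independently with probability $b_i/\lceil b_i\rceil$, obtaining a multiset $S_i^k$.
4. Agent $i$ sets
$$
v_i^k=(1-a_i)v_i^{k-1}+a_i\nabla f_i(\tau_i^k)+\frac1{b_i}\sum_{j\in S_i^k}\Big[\nabla f_{i,j}(x_i^k)-(1-a_i)\nabla f_{i,j}(x_i^{k-1})-a_i\nabla f_{i,j}(\tau_i^k)\Big]. \tag{2.3}
$$
5. Set $\mathbf y^k=V(\mathbf y^{k-1}+\mathbf v^k-\mathbf v^{k-1})$.

### 2.3. The sector-accelerated algorithm

We make two changes. First, we take $a_i$ small. A refresh then changes the snapshot without resetting $v_i$. This matters because a reset chosen after observing the errors can correlate the errors of different agents. Under (2.3), they remain uncorrelated for every selection rule.

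Second, we take $V$ to be a power of $P(I-W)$, where

$$
P(\lambda)=\sum_{j=0}^{N}\frac{24}{\Gamma(\alpha j+5)}\Big(-\frac{264\lambda}{\sigma}\Big)^j,\qquad N=\big\lceil 11\,(264/\sigma)^{1/\alpha}\big\rceil=O(\kappa). \tag{2.4}
$$

Horner's rule applies $P(I-W)$ in $N$ rounds. The polynomial depends on the network only through $\sigma$ and $\theta$.

### 2.4. Application to directed networks

On the directed ring, $W=(I+S)/2$ with $S$ the cyclic shift. Here $\rho=\cos(\pi/n)$ and $\sigma(W)=\sin(\pi/n)$. Thus $\kappa=O(n)$, whereas $(1-\rho)^{-1}$ has order $n^2$.

As another example, suppose that $I-W$ is a nonnegative combination of Laplacians of directed cycles of length at most $\ell$. Each such Laplacian is normal, and its nonzero eigenvalues have arguments of modulus at most $\pi/2-\pi/\ell$. We may therefore take $\kappa=\sigma^{-\ell/(\ell+2)}$. For directed triangles the exponent is $3/5$.

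## 3. Theoretical results

Let $\mathcal F_k$ contain everything generated through iteration $k$, including the internal randomness of the selection rule. Let $T_i^k=\min\{t\ge1:\xi_i^{k+t}=1\}$ be the waiting time until agent $i$ is next selected.

**Assumption 1.**

1. ***(Smoothness)*** *Every $\nabla f_{i,j}$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.*
2. ***(Network)*** *The graph is strongly connected, and $W$ is doubly stochastic with positive diagonal.*
3. ***(Sampling)*** *The batches $S_1^k,\dots,S_n^k$ are drawn independently of each other and of everything generated before them. There are constants $H_i\ge1$ such that $\mathbb E[T_i^k\mid\mathcal F_k]\le H_i$ almost surely for all $k\ge0$.*

The last condition permits arbitrary dependence on past iterates, gradients, and samples. It covers the following cases.

- If agent $i$ is always selected with conditional probability at least $p_i$, then $H_i=1/p_i$ works. The proof in [5] uses this property with $p_i=q\pi_i$.
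- Some finite $H_i$ work if the selected sets form a geometrically ergodic Markov chain relative to $(\mathcal F_k)$ and every agent has positive stationary selection probability.
- The GMS sampler with a uniformly drawn first agent and no burn-in retains that agent. Hence $H_i=n$ works, whatever the gradient norms are.
- Any rule satisfies the condition once a refresh is forced whenever a snapshot becomes $H_i$ iterations old.

The analysis rests on two lemmas, one for the network and one for the snapshots.

**Lemma 1.** *If $W\in\mathcal N(\sigma,\theta)$, then all row and column sums of $P(I-W)$ equal one, and $\|P(I-W)-J\|\le1/2$.*

**Lemma 2.** *Under Assumption 1, for every agent $i$ and every $k\ge1$,*
$$
\sum_{s=0}^{k-1}\mathbb E\|x_i^s-\tau_i^s\|^2\le4H_i^2\sum_{s=0}^{k-1}\mathbb E\|x_i^{s+1}-x_i^s\|^2 .
$$

Write $\zeta_0=\|\Pi\mathbf v^0\|_n$ and $\zeta=\|\Pi\mathbf y^0\|_n$ for the initial gradient disagreement before and after the start-up mixing.

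**Theorem 1.** *Let Assumption 1 hold and let $W\in\mathcal N(\sigma,\theta)$. Run Algorithm 1 with $a_i=1/H_i$ and $V=P(I-W)^R$, where $R\ge1$ is an integer with $4^{-R}\le\min_i b_i$. Suppose that*

$$
0<\eta\le\frac{1}{14L\max\big\{4,\ \max_i\sqrt{H_i/(nb_i)}\big\}} .
$$

*Then each iteration uses $2RN=O(R\kappa)$ rounds. With $Q=2\Delta/\eta+16\zeta^2$, for all $k\ge1$,*

$$
\begin{aligned}
\frac1k\sum_{s=0}^{k-1}\mathbb E\|\nabla f(\bar x^s)\|^2&\le\frac Qk,\\
\frac1k\sum_{s=0}^{k-1}\mathbb E\|\mathbf x^s-\mathbf 1\otimes\bar x^s\|_n^2&\le\frac{Q}{L^2k},\\
\frac1k\sum_{s=0}^{k-1}\mathbb E\|\mathbf y^s-\mathbf 1\otimes\nabla f(\bar x^s)\|_n^2&\le\frac{20Q}{k}.
\end{aligned} \tag{3.1}
$$

**Remark 1** (The GMS sampler). With $H_i=n$ and one sample per agent, we may take $R=1$ and $\eta=1/(56L)$. Then $Q=112L\Delta+16\zeta^2$, which depends neither on $q$ nor on the stationary law of the sampler. The third bound compares the trackers with the global gradient, which is the quantity they estimate.

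**Definition 3** (Complexity). *An algorithm is $\epsilon$-accurate after $k$ iterations if the first average in (3.1) is at most $\epsilon$. Its gradient complexity is the expected number of evaluations of the $\nabla f_{i,j}$ up to that time. Its communication complexity is the number of rounds.*

**Corollary 1.** *In the setting of Theorem 1, let $0<\epsilon\le L\Delta$ and fix $B\ge\sqrt M$. Set*
$$H_i=\lceil\sqrt{nm_i}\,\rceil,\qquad b_i=\sqrt{m_i/n}+B/n,\qquad \eta=1/(56L).$$
*Use any selection rule whose requests cost at most $Bk$ evaluations in expectation during the first $k$ iterations, and force a refresh at age $H_i$. For suitable $R$ and $R_0$, the following hold.*

1. ***Iteration complexity:*** $\lceil128L\Delta/\epsilon\rceil$.
2. ***Gradient complexity:*** $O(M+BL\Delta/\epsilon)$.
3. ***Communication complexity:***
$$O\Big(\kappa\log\Big(2+\frac nB\Big)\frac{L\Delta}{\epsilon}+\kappa\log\Big(2+\frac{\zeta_0^2}{L\Delta}\Big)\Big).$$

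The choice $B=\max\{n,\sqrt M\}$ gives $O(\kappa L\Delta/\epsilon)$ rounds after start-up. The choice $B=\sqrt M$ gives $O(M+\sqrt ML\Delta/\epsilon)$ evaluations, which is the optimal order for equal sample sizes [10]. The two choices coincide when $M\ge n^2$. In comparison, the coefficient of $\epsilon^{-1}$ in the gradient bound of [5] is proportional to $M$.

We next show that $\kappa$ cannot be improved. Take $x^0=0$. In a *zero-respecting method*, each agent has a set of known coordinates, initially empty, and holds only vectors supported on that set. It may evaluate its component gradients at such vectors arbitrarily often, and it learns the supports of the results. In each round it also learns all coordinates known to the agents from which it receives. The method may be randomized, know the whole graph, and use a coordinator for scalar information. Algorithm 1 is of this type.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $0\le\theta\le\pi/2$, $0<\sigma\le1/64$, and $0<\epsilon\le cL\Delta$. There are a matrix $W\in\mathcal N(\sigma,\theta)$ and, for any sample sizes, a problem satisfying parts 1 and 2 of Assumption 1 with $\zeta_0^2\le L\Delta$, such that the following holds for every zero-respecting method. After fewer than*
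$$c\,\sigma^{-\pi/(2\pi-2\theta)}\,\frac{L\Delta}{\epsilon}$$
*rounds, every linear combination $x$ of the agents' vectors satisfies $\|\nabla f(x)\|^2>\epsilon$.*

Finally, we return to the unmodified algorithm. Put $\beta=2$ for general $W$, $\beta=3/2$ if all $w_{ii}\ge1/2$, and $\beta=1$ if all $w_{ii}\ge1/2$ and $W$ is symmetric.

**Theorem 3.** *Consider GMS-GT-VR under Assumption 1, and let $H=\max_iH_i$.*

1. *There are universal $c,C>0$ such that (3.1) holds with $Q=2\Delta/\eta+C(1-\rho)^{-2\beta}\zeta^2$ whenever $0<\eta\le c(1-\rho)^\beta/(HL)$.*
2. *Each of the three classes contains networks with $\rho$ arbitrarily close to one that have the following property. For suitable quadratic costs, the second average in (3.1) is unbounded for every selection rule and every $\eta$ with $9(1-\rho)^\beta\le\eta L\le1$.*

**Remark 2** (Comparison). The exponent $2$ is the one in [2, 3]. For symmetric weights and ordinary stochastic gradients, Koloskova, Lin, and Stich obtained step sizes linear in the gap [22]. We know of no earlier result with the exponent $3/2$.

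On the directed ring, a step size $\eta\le1/L$ for which GMS-GT-VR always converges must be $O(n^{-3}/L)$. On the identical costs $Lx^2/2$ with initial gap $\Delta$, that method is gradient descent and $\sum_s\|\nabla f(\bar x^s)\|^2\ge\Delta/\eta$. Its rate constant is therefore at least of order $n^3L\Delta$. Measured per round after start-up, the constant in Theorem 1 and Remark 1 is $O(nL\Delta)$.

## 4. Conclusions

The $O(1/k)$ rate of gradient tracking with adaptive snapshots needs neither a rapidly mixing network nor frequent full gradients. Over $\mathcal N(\sigma,\theta)$, the optimal number of rounds for zero-respecting methods is $\Theta(\sigma^{-\pi/(2\pi-2\theta)}L\Delta/\epsilon)$, apart from start-up.

Some questions remain. The optimality is a worst case over each class of networks. When $M\ll n^2$, attaining the optimal gradient count costs us a factor $\log(2+n/\sqrt M)$ in rounds. We do not claim that the dependence on $H$ in Theorem 3 is sharp. Finally, the analysis assumes exact arithmetic: the coefficients in (2.4) are large and alternate in sign, so an implementation would need a stable way to evaluate the polynomial.

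## References

1. H. Sun, S. Lu, M. Hong, Improving the sample and communication complexity for decentralized non-convex optimization: Joint gradient estimation and tracking, *ICML*, 2020.
2. R. Xin, U. A. Khan, S. Kar, Fast decentralized nonconvex finite-sum optimization with recursive variance reduction, *SIAM J. Optim.*, **32** (2022), 1–28.
3. R. Xin, U. A. Khan, S. Kar, A fast randomized incremental gradient method for decentralized nonconvex optimization, *IEEE Trans. Autom. Control*, **67** (2022), 5150–5165.
4. X. Jiang, X. Zeng, J. Sun, J. Chen, Distributed stochastic gradient tracking algorithm with variance reduction for non-convex optimization, *IEEE Trans. Neural Netw. Learn. Syst.*, **34** (2023), 5310–5321.
5. H. Zan, D. Chen, Distributed stochastic optimization algorithm based on Markov sampling, *AIMS Math.*, **11** (2026), 4123–4146.
6. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, *ICML*, 2017.
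7. B. Li, Z. Li, Y. Chi, DESTRESS: Computation-optimal and communication-efficient decentralized nonconvex finite-sum optimization, arXiv:2110.01165.
8. L. Luo, H. Ye, An optimal stochastic algorithm for decentralized nonconvex finite-sum optimization, arXiv:2210.13931. Revised with Y. Bai, L. Chen, and Y. Liu as: On the complexity of decentralized smooth nonconvex finite-sum optimization.
9. Y. Lu, C. De Sa, Optimal complexity in decentralized training, *ICML*, 2021.
10. Y. Peng, Z. Tang, W. Jia, Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness, arXiv:2609.00045.
11. D. Metelev, S. Chezhegov, A. Rogozin, A. Beznosikov, A. Sholokhov, A. Gasnikov, D. Kovalev, Decentralized finite-sum optimization over time-varying networks, arXiv:2402.02490.
12. L. Liang, X. Huang, R. Xin, K. Yuan, Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm, arXiv:2312.04928.
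13. Q. Tran-Dinh, N. H. Pham, D. T. Phan, L. M. Nguyen, A hybrid stochastic optimization framework for composite nonconvex optimization, *Math. Program.*, **191** (2022), 1005–1071.
14. Z. Li, S. Hanzely, P. Richtárik, ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation, arXiv:2103.01447.
15. R. Xin, U. A. Khan, S. Kar, A hybrid variance-reduced method for decentralized stochastic non-convex optimization, *ICML*, 2021.
16. S. Chatterjee, Spectral gap of nonreversible Markov chains, arXiv:2310.10876.
17. G. Szegő, Über einen Satz von A. Markoff, *Math. Z.*, **23** (1925), 45–61.
18. B. Beckermann, S. A. Goreinov, E. E. Tyrtyshnikov, Some remarks on the Elman estimate for GMRES, *SIAM J. Matrix Anal. Appl.*, **27** (2005), 772–778.
19. E. Bazhlekova, *Fractional evolution equations in Banach spaces*, Ph.D. thesis, Eindhoven University of Technology, 2001.
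20. M. M. Meerschaert, C. Tadjeran, Finite difference approximations for fractional advection–dispersion flow equations, *J. Comput. Appl. Math.*, **172** (2004), 65–77.
21. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.
22. A. Koloskova, T. Lin, S. U. Stich, An improved analysis of gradient tracking for decentralized machine learning, *NeurIPS*, 2021.

## Appendix

Fix a horizon $k$. For a random sequence in $\mathbb R^d$, write $[\![u]\!]^2=\sum_{s=0}^{k-1}\mathbb E\|u^s\|^2$. For stacked sequences, use $\|\cdot\|_n$ instead. These quantities are finite because each iterate takes finitely many values.

Put $\mathbf z^s=(\mathbf x^s-\mathbf x^{s+1})/\eta$, which is $\mathcal F_s$-measurable. If $V$ has unit row and column sums, averaging the updates gives $\bar z^s=\bar y^s=\bar v^s$.

*Proof of Lemma 1.* The row and column sums are one because $P(0)=1$. Let $A$ be the restriction of $(264/\sigma)(I-W)$ to the invariant subspace $\mathbf 1^\perp\subset\mathbb C^n$. Then $\|A^{-1}\|\le1/264$.

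Let $p=|p|e^{\mathrm i\varphi}$ with $|\varphi|<\pi/2$, and let $u\in\mathbf 1^\perp$ be a unit vector. The number $-u^*Au$ is zero or has argument of modulus at least $\pi-\theta=\alpha\pi/2$. In the latter case its angle with $p^\alpha$ is at least $\alpha(\pi/2-|\varphi|)\ge\pi/2-|\varphi|$. In both cases $|p^\alpha+u^*Au|\ge|p|^\alpha\cos\varphi$. Hence

$$
\|(p^\alpha+A)^{-1}\|\le\frac{|p|^{1-\alpha}}{\operatorname{Re}p}. \tag{A.1}
$$

On the line $\operatorname{Re}p=1$, the identity $(p^\alpha+A)^{-1}=A^{-1}\big(I-p^\alpha(p^\alpha+A)^{-1}\big)$ then gives

$$
\|(p^\alpha+A)^{-1}\|\le\frac{1+|p|}{264}\le\frac{|p|}{132}. \tag{A.2}
$$

For large $\gamma>0$, expand the resolvent in its Neumann series and integrate termwise, using $1/\Gamma(\nu)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}p=\gamma}e^pp^{-\nu}\,dp$. This yields

$$
E:=\sum_{j=0}^\infty\frac{24(-A)^j}{\Gamma(\alpha j+5)}=\frac{24}{2\pi\mathrm i}\int_{\operatorname{Re}p=\gamma}e^pp^{\alpha-5}(p^\alpha+A)^{-1}\,dp .
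$$

By (A.1), the integrand is analytic for $\operatorname{Re}p>0$ and is $O(|p|^{-4})$ in the strip $1\le\operatorname{Re}p\le\gamma$. We may therefore move the contour to $\operatorname{Re}p=1$. Since $\alpha\le2$, (A.2) gives

$$
\|E\|\le\frac{24e}{2\pi\cdot132}\int_{\mathbb R}\frac{d\omega}{1+\omega^2}=\frac e{11}<\frac14 .
$$

To bound the truncation error, put $t=(264/\sigma)^{1/\alpha}$, so that $\|A\|\le(2t)^\alpha$. We use $\Gamma(x+5)\ge24\,\Gamma(x+1)\ge24(x/e)^x$. For $j>N\ge11t$, the $j$th term of $E$ has norm at most $(2et/(\alpha j))^{\alpha j}\le2^{-j}$. The omitted terms thus contribute at most $2^{-N}\le1/4$. ∎

*Proof of Lemma 2.* Drop the index $i$. Let $\delta^s=x^s-\tau^s$ and $h^s=\mathbb E[T^s\mid\mathcal F_s]\in[1,H]$. We have

$$
\delta^{s+1}=(1-\xi^{s+1})(\delta^s-\eta z^s),\qquad T^s=1+(1-\xi^{s+1})T^{s+1}.
$$

The second identity gives $\mathbb E[(1-\xi^{s+1})h^{s+1}\mid\mathcal F_s]=h^s-1$. Since $\delta^s-\eta z^s$ is $\mathcal F_s$-measurable,

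$$
\begin{aligned}
\mathbb E\big[h^{s+1}\|\delta^{s+1}\|^2\big]&=\mathbb E\big[(h^s-1)\|\delta^s-\eta z^s\|^2\big]\\
&\le\mathbb E\big[h^s\|\delta^s\|^2\big]-\mathbb E\|\delta^s\|^2+(H-1)\,\mathbb E\big[2\eta\|\delta^s\|\|z^s\|+\eta^2\|z^s\|^2\big].
\end{aligned}
$$

Sum over $s<k$, use $\delta^0=0$, and apply the Cauchy–Schwarz inequality:

$$
[\![\delta]\!]^2\le(H-1)\big(2\eta[\![\delta]\!][\![z]\!]+\eta^2[\![z]\!]^2\big).
$$

Solving this quadratic inequality gives $[\![\delta]\!]\le\big(H-1+\sqrt{H(H-1)}\big)\eta[\![z]\!]\le2H\eta[\![z]\!]$. ∎

The next proposition controls the estimation errors $e_i^s=v_i^s-\nabla f_i(x_i^s)$. It shows that adaptive selection does not destroy the gain from averaging over agents.

**Proposition 1.** *Let Assumption 1 hold and let $a_iH_i\ge1$ for all $i$. Put $e_i^{-1}=0$ and $\psi=\max_iH_i\sqrt{a_i/(nb_i)}$. Then*

$$
[\![(e_i^s-e_i^{s-1})_s]\!]\le\frac{6a_iH_i}{\sqrt{b_i}}\,\eta L[\![z_i]\!],\qquad [\![\bar e]\!]\le3\psi\,\eta L[\![\mathbf z]\!].
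$$

*Proof.* By (2.3), $e_i^0=0$ and $e_i^s=(1-a_i)e_i^{s-1}+\nu_i^s$ for $s\ge1$. Here $\nu_i^s$ is the last term of (2.3) minus its conditional mean, given everything generated before the batches of iteration $s$. Set $\nu_i^0=0$.

Under this conditioning, the vectors $\nu_1^s,\dots,\nu_n^s$ are independent and centered. Therefore the $\nu_i^s$ are orthogonal in $L^2$ over all pairs $(i,s)$.

Each bracket in (2.3) has norm at most $L(\eta\|z_i^{s-1}\|+a_i\|x_i^s-\tau_i^s\|)$. Adding the variances of the $\lceil b_i\rceil$ independent draws gives

$$
\mathbb E\|\nu_i^s\|^2\le\frac{L^2}{b_i}\,\mathbb E\big(\eta\|z_i^{s-1}\|+a_i\|x_i^s-\tau_i^s\|\big)^2 .
$$

Lemma 2 and the triangle inequality now yield

$$
[\![\nu_i]\!]\le\frac{1+2a_iH_i}{\sqrt{b_i}}\,\eta L[\![z_i]\!]\le\frac{3a_iH_i}{\sqrt{b_i}}\,\eta L[\![z_i]\!].
$$

The expansion $e_i^s=\sum_{t\le s}(1-a_i)^{s-t}\nu_i^t$ has deterministic coefficients. By orthogonality,

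$$
[\![e_i]\!]^2\le\frac{[\![\nu_i]\!]^2}{a_i},\qquad [\![\bar e]\!]^2=\frac1{n^2}\sum_i[\![e_i]\!]^2 .
$$

These bounds prove the second claim. The first follows from $e_i^s-e_i^{s-1}=\nu_i^s-a_ie_i^{s-1}$ and $a_i[\![e_i]\!]\le[\![\nu_i]\!]$. ∎

Theorem 1 and the first part of Theorem 3 both follow from the next bound.

**Proposition 2.** *In the setting of Proposition 1, suppose that $V$ has unit row and column sums and $r=\|V-J\|<1$. Let*

$$
\chi\ge\max\Big\{\frac1{1-r},\ \sum_{t\ge0}\big\|\big((t+1)V^{t+1}-tV^t\big)\Pi\big\|\Big\},\qquad \mu=\max\Big\{1,\ \max_i\frac{r\,a_iH_i}{\sqrt{b_i}}\Big\}.
$$

*If $14\eta L\max\{\chi\mu,\psi\}\le1$, then (3.1) holds with $Q=2\Delta/\eta+\chi^2\zeta^2$.*

*Proof.* Let $\mathbf g^0=\Pi\mathbf y^0$ and $\mathbf g^s=(V-J)(\mathbf v^s-\mathbf v^{s-1})$ for $s\ge1$. Unrolling the updates gives

$$
\begin{aligned}
\Pi\mathbf y^s&=\sum_{t=0}^sV^t\mathbf g^{s-t},\qquad \Pi\mathbf x^s=-\eta\sum_{t=0}^stV^t\mathbf g^{s-t},\\
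\Pi\mathbf z^s&=\sum_{t=0}^s\big((t+1)V^{t+1}-tV^t\big)\mathbf g^{s-t}.
\end{aligned}
$$

Every $\mathbf g^s$ has mean zero, and delaying a sequence does not increase $[\![\cdot]\!]$. Since $\sum_tr^t\le\chi$ and $\sum_ttr^t\le\chi^2$, the triangle inequality gives

$$
[\![\Pi\mathbf y]\!]\le\chi[\![\mathbf g]\!],\qquad [\![\Pi\mathbf x]\!]\le\eta\chi^2[\![\mathbf g]\!],\qquad [\![\Pi\mathbf z]\!]\le\chi[\![\mathbf g]\!]. \tag{A.3}
$$

Write $v_i^s=\nabla f_i(x_i^s)+e_i^s$. Smoothness and Proposition 1 imply $[\![\mathbf g]\!]\le\zeta+7\mu\eta L[\![\mathbf z]\!]$. Hence

$$
\chi[\![\mathbf g]\!]\le\chi\zeta+\tfrac12[\![\mathbf z]\!],\qquad [\![\mathbf z]\!]\le[\![\bar v]\!]+\chi[\![\mathbf g]\!].
$$

Solving these inequalities, we obtain

$$
\chi[\![\mathbf g]\!]\le[\![\bar v]\!]+2\chi\zeta,\qquad [\![\mathbf z]\!]\le2[\![\bar v]\!]+2\chi\zeta. \tag{A.4}
$$

Let $\mathcal E=[\![\bar v-\nabla f(\bar x)]\!]$. By smoothness, Proposition 1, (A.3), and (A.4),

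$$
\mathcal E\le[\![\bar e]\!]+L[\![\Pi\mathbf x]\!]\le\tfrac3{14}[\![\mathbf z]\!]+\tfrac1{14}\chi[\![\mathbf g]\!]\le\tfrac12[\![\bar v]\!]+\tfrac47\chi\zeta. \tag{A.5}
$$

Since $\bar x^{s+1}=\bar x^s-\eta\bar v^s$, smoothness also gives

$$
f(\bar x^{s+1})\le f(\bar x^s)-\frac\eta2\|\nabla f(\bar x^s)\|^2-\frac\eta2(1-\eta L)\|\bar v^s\|^2+\frac\eta2\|\bar v^s-\nabla f(\bar x^s)\|^2 .
$$

Sum over $s<k$ and take expectations. Using $\eta L\le1/14$ and $\mathcal E^2\le\frac12[\![\bar v]\!]^2+\chi^2\zeta^2$, we find

$$
[\![\nabla f(\bar x)]\!]^2+\tfrac37[\![\bar v]\!]^2\le Q.
$$

This proves the first bound in (3.1) and shows that $[\![\bar v]\!]\le2\sqrt Q$. As $\chi\zeta\le\sqrt Q$, (A.4) and (A.5) give $\chi[\![\mathbf g]\!]\le4\sqrt Q$ and $\mathcal E\le2\sqrt Q$. By (A.3), $L[\![\Pi\mathbf x]\!]\le\frac4{14}\sqrt Q$ and

$$
[\![\mathbf y-\mathbf 1\otimes\nabla f(\bar x)]\!]^2=[\![\Pi\mathbf y]\!]^2+\mathcal E^2\le20Q .
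$$

These are the other two bounds. ∎

If the agents start at different points, $\Pi\mathbf x^s$ acquires the extra term $V^s\Pi\mathbf x^0$. Then (A.3) holds with $[\![\mathbf g]\!]+2\|\Pi\mathbf x^0\|_n/\eta$ in place of $[\![\mathbf g]\!]$. The proposition therefore remains valid with $\zeta$ increased by $2\|\Pi\mathbf x^0\|_n/\eta$ and $\Delta$ measured at $\bar x^0$.

*Proof of Theorem 1.* Lemma 1 gives $r\le2^{-R}\le\min\{1/2,\min_i\sqrt{b_i}\}$. Since $a_iH_i=1$, we have $\mu=1$ and $\psi=\max_i\sqrt{H_i/(nb_i)}$. The series defining $\chi$ is at most $2\sum_tt2^{-t}=4$. Apply Proposition 2 with $\chi=4$. Each iteration applies $V$ twice, which takes $2RN$ rounds. ∎

*Proof of Corollary 1.* Take $R=\max\{1,\lceil\frac12\log_2(n/B)\rceil\}$. Let $R_0$ be the smallest nonnegative integer with $4^{-RR_0}\zeta_0^2\le L\Delta$. Since $H_i/(nb_i)\le2$, Theorem 1 applies with $Q\le128L\Delta$. This gives the iteration count $k$. The number of rounds is $RN(2k+R_0)$, which has the stated order.

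Initialization costs $M$ evaluations. By the Cauchy–Schwarz inequality, $\sum_i\sqrt{m_i/n}\le\sqrt M\le B$. Thus the batches cost at most $3\sum_ib_i\le6B$ evaluations per iteration in expectation. Forced refreshes cost at most $k\sum_im_i/H_i\le Bk$, and requested refreshes cost at most $Bk$ in expectation. ∎

The lower bound needs a network with prescribed angle and gap in which information travels slowly in one direction.

**Proposition 3.** *For every $\theta\in[0,\pi/2]$ and $n\ge2$, there is $W\in\mathcal N(n^{-\alpha}/4,\theta)$ satisfying part 2 of Assumption 1 such that $w_{ij}=0$ whenever $j>i+1$.*

*Proof.* Let $\mathsf T(\nu)$ be the lower triangular Toeplitz matrix of order $n-1$ whose first column lists the Taylor coefficients of $(1-s)^{-\nu}$. Then $\mathsf T(\nu)\mathsf T(\nu')=\mathsf T(\nu+\nu')$. Define $(Du)_a=u_{a+1}-u_a$ for $1\le a<n$, and set

$$
K=\mathsf T(2-\alpha),\qquad \Lambda=D^\top KD,\qquad W=I-\Lambda/4 .
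$$

*The weights.* The entries of $K$ are $K_{ab}=c_{a-b}$ for $a\ge b$, where $c_j=\prod_{l=1}^j\big(1-\frac{\alpha-1}{l}\big)$. The sequence $(c_j)$ is nonnegative and nonincreasing. It is convex because $c_{j-1}-c_j=(\alpha-1)c_{j-1}/j$ is nonincreasing. With out-of-range entries read as zero,

$$
\Lambda_{ij}=K_{ij}-K_{i-1,j}-K_{i,j-1}+K_{i-1,j-1}.
$$

Hence $\Lambda_{ij}=0$ for $j>i+1$, $\Lambda_{i,i+1}=-1$, and $\Lambda_{ii}\le2$. For $m=i-j\ge1$,

$$
\Lambda_{ij}=\begin{cases}2c_m-c_{m-1}-c_{m+1},&j>1\text{ and }i<n,\\ -c_{m-1},&j=1\text{ and }i=n,\\ c_m-c_{m-1},&\text{otherwise.}\end{cases}
$$

All three expressions are nonpositive. Since $D\mathbf 1=0$, the matrix $W$ is doubly stochastic with $w_{ii}\ge1/2$. Its graph contains the path $n\to n-1\to\dots\to1$. A doubly stochastic chain has no transient states, so the graph is strongly connected.

*The angle.* Let $u\in\mathbb C^n$ and $v=Du$. Then

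$$
u^*\Lambda u=v^*Kv=\lim_{t\uparrow1}\frac1{2\pi}\int_0^{2\pi}(1-te^{\mathrm i\varphi})^{\alpha-2}\Big|\sum_av_ae^{\mathrm ia\varphi}\Big|^2d\varphi .
$$

The number $1-te^{\mathrm i\varphi}$ has positive real part. The integrand therefore lies in the closed convex sector of half-angle $(2-\alpha)\pi/2=\theta$, and so does $u^*\Lambda u$.

*The gap.* Let $u\perp\mathbf 1$ and put $u'_a=u_{a+1}-u_1$ for $1\le a<n$. Then $Du=\mathsf T(-1)u'$, and the first $n-1$ rows of $D^\top$ form $-\mathsf T(-1)$. Thus the first $n-1$ entries of $\Lambda u$ equal $-\mathsf T(-\alpha)u'$. It follows that

$$
\|u\|\le\|u-u_1\mathbf 1\|=\|u'\|\le\|\mathsf T(\alpha)\|\,\|\Lambda u\|.
$$

The norm of $\mathsf T(\alpha)$ is at most the sum of its first column. By Bernoulli's inequality, this sum satisfies

$$
\prod_{l=1}^{n-2}\Big(1+\frac\alpha l\Big)\le\prod_{l=1}^{n-2}\Big(1+\frac1l\Big)^\alpha\le n^\alpha .
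$$

Hence $\sigma(W)\ge n^{-\alpha}/4$. ∎

*Proof of Theorem 2.* Let $n$ be the largest multiple of four with $n^{-\alpha}/4\ge\sigma$. Since $\sigma\le1/64$, we have $n\ge4$ and $n\ge\frac12(4\sigma)^{-1/\alpha}\ge\kappa/8$. Take $W$ from Proposition 3.

We use the following facts from [21, Lemmas 1–3]. There is a smooth function $\phi:\mathbb R^2\to\mathbb R$ whose Hessian has norm at most a universal constant $\ell$, with $\phi(s,t)=0$ for $|s|\le1/2$. For every $d$, the function

$$
F(x)=\sum_{j=1}^d\phi(x_{j-1},x_j),\qquad x_0:=1,
$$

satisfies $F(0)-\inf F\le12d$, and $\|\nabla F(x)\|>1$ whenever $x_d=0$. In this proof, subscripts on $x$ denote coordinates.

Let $F_{\rm odd}$ and $F_{\rm even}$ collect the terms with odd and even $j$. Each is $\ell$-smooth because its terms involve disjoint coordinates. Put

$$
\lambda=\frac{4\ell\sqrt\epsilon}{L},\qquad d=\Big\lfloor\frac{L\Delta}{48\ell\epsilon}\Big\rfloor,
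$$

and choose $c$ small enough that $d\ge2$. Assign the components as follows.

- Every component of an agent $i>3n/4$ is $(L\lambda^2/\ell)F_{\rm odd}(x/\lambda)$.
- Every component of an agent $i\le n/4$ is $(L\lambda^2/\ell)F_{\rm even}(x/\lambda)$.
- All other components are zero.

Each component is $L$-smooth, and $f(x)=\frac{L\lambda^2}{4\ell}F(x/\lambda)$. Thus $f(0)-\inf f\le48\ell d\epsilon/L\le\Delta$, and $\|\nabla f(x)\|^2>\epsilon$ whenever $x_d=0$. Only the first term has a nonzero gradient at the origin. Hence $\zeta_0^2=O(\epsilon)$, which is at most $L\Delta$ for small $c$.

For $j\ge2$, the gradient of the $j$th term is supported on coordinates $j-1$ and $j$, and it vanishes if $x_{j-1}=0$. So an agent can learn coordinate $j$ by an evaluation only if it holds the $j$th term and already knows coordinate $j-1$. In particular, the coordinates first appear in order.

For odd $j$, coordinate $j$ must therefore travel from an agent $i>3n/4$ to an agent $i\le n/4$ before coordinate $j+1$ appears. A transmission lowers the agent index by at most one, so this takes at least $n/2$ rounds. No agent knows coordinate $d$ before $\lfloor d/2\rfloor n/2$ rounds. This number is at least a universal multiple of $\kappa L\Delta/\epsilon$. ∎

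*Proof of Theorem 3.* **Part 1.** Under Assumption 1, the matrix $W^\top W$ is irreducible and doubly stochastic, so $\rho<1$. In Proposition 2 we have $r=\rho$ and $\mu,\psi\le H$. It suffices to show that $\chi=O((1-\rho)^{-\beta})$ is admissible. We claim that

$$
\|(I-W)W^j\|\le2(j+1)^{\beta-2}\qquad(j\ge0). \tag{A.6}
$$

For $\beta=2$ this is immediate. If all $w_{ii}\ge1/2$, write $W=(I+U)/2$ with $U$ doubly stochastic. Then

$$
(I-W)W^j=2^{-j-1}\sum_{l=0}^{j+1}\Big[\binom jl-\binom j{l-1}\Big]U^l .
$$

By unimodality of the binomial coefficients, the norm is at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$. If $W$ is also symmetric, its eigenvalues $w$ lie in $[0,1]$, where $(1-w)w^j\le1/(j+1)$. This proves (A.6).

Taking $j=\lfloor t/2\rfloor$ gives, for $t\ge1$,

$$
\big\|\big((t+1)W^{t+1}-tW^t\big)\Pi\big\|\le\rho^{t+1}+t\|(I-W)W^t\Pi\|\le\rho^{t+1}+4t^{\beta-1}\rho^{t/2}.
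$$

The sum over $t$ is $O((1-\rho)^{-\beta})$, as required.

**Part 2.** Let $d=1$, $x^0=0$, and $h=\eta L$. In each example, all components of agent $i$ equal $f_i$. Then $v_i^k=\nabla f_i(x_i^k)$ for every selection rule.

*The case $\beta=1$.* Take two agents whose mixing matrix has second eigenvalue $\rho\ge1/2$, and let $f_1(x)=-f_2(x)=Lx^2/2+x$. With $X=(x_1-x_2)/2$ and $Y=(y_1-y_2)/2$, the updates give

$$
X^{k+1}=\rho(X^k-\eta Y^k),\qquad Y^{k+1}=\rho(Y^k-\eta L^2X^k),\qquad X^0=0,\quad Y^0=1 .
$$

Hence $2LX^k=\rho^k\big((1-h)^k-(1+h)^k\big)$. Its modulus grows exponentially when $h>(1-\rho)/\rho$, and in particular when $h\ge9(1-\rho)$.

For the other cases, let $f_1(x)=Lx^2/2+x$ and $f_i(x)=Lx^2/2$ for $i>1$. The matrices below are circulant. Let $X^k$ be the Fourier coefficient of $\mathbf x^k$ for an eigenvalue $w\notin\{0,1\}$. Eliminating the tracker gives a second-order recurrence with $X^0=0$, $X^1\ne0$, and characteristic polynomial

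$$
(z-w)^2+hw^2(z-1). \tag{A.7}
$$

If its roots are $z_1,z_2$, then $X^{k+1}-z_2X^k=z_1^kX^1$. A root outside the closed unit disc therefore makes the averaged consensus error unbounded.

*The case $\beta=2$.* Take two agents with $w=-\rho$ and $\rho\ge1/2$. At $z=-1$, (A.7) equals $(1-\rho)^2-2h\rho^2$. This is negative for $h\ge9(1-\rho)^2$, so there is a real root below $-1$.

*The case $\beta=3/2$.* Take the directed ring with $n\ge6$. Put $s=\sin(\pi/n)\le1/2$, so that $\rho^2=1-s^2$, and use the eigenvalue $w=\rho^2+\mathrm i\rho s$. Write (A.7) as $z^2-pz+p_0$, where $p=w(2-hw)$ and $p_0=w^2(1-h)$.

Suppose that both roots lie in the closed unit disc. Since $p-p_0\bar p=z_1(1-|z_2|^2)+z_2(1-|z_1|^2)$,

$$
|p-p_0\bar p|\le(|z_1|+|z_2|)(1-|z_1z_2|)\le1-|p_0|^2 .
$$

Put $t=h\rho^2$ and $m=|p_0|=\rho^2-t$. Squaring gives

$$
\rho^2(1-m)^2(2-t)^2+t^2s^2(1+m)^2\le(1-m)^2(1+m)^2 .
$$

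Because $1+m=2-t-s^2$, we have

$$
(1+m)^2-\rho^2(2-t)^2=s^2\big(s^2-t(2-t)\big)\le s^4 .
$$

Consequently $t\le t(1+m)\le s(1-m)=s(s^2+t)$, and so $t\le2s^3$. Since $\rho^2\ge3/4$ and $s^2\le2(1-\rho)$, this implies $h\le\frac83s^3<9(1-\rho)^{3/2}$. Every step size in the stated range therefore produces a root outside the closed unit disc. ∎
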